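# Fused Single-Source Localization as an Eigenvalue Problem of Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Larsson, Åström and Oskarsson showed that weighted squared-range trilateration in $\mathbb R^n$ is solved globally by the largest real eigenvalue of a matrix of order $2n+1$. They asked for a formulation that fuses different measurement types, and we give one. For ranges, bearings and pseudoranges with $k$ unknown clock offsets, every global minimizer corresponds to a real eigenvalue of a matrix of order $3^k(2n+1)$. This holds for all sender geometries, noise levels and positive definite weights, provided at least one range is measured. For multilateration with one offset and no ranges, the order is $2n+3$ and the optimal eigenvalue is the third rightmost one. With one offset, we also describe all degenerate solution sets. Finally, we prove that these orders are minimal: in general, no finite sequence of smaller eigenvalue problems produces the optimal position.

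## I. Introduction

Locating a device from signals exchanged with known senders is a basic task in satellite navigation, wireless networks and indoor positioning. A device often has several kinds of measurements at once. Time Of Arrival (TOA) and Received Signal Strength (RSS) give *ranges*. Unsynchronized arrival times, which underlie Time Difference Of Arrival (TDOA), give *pseudoranges*, with one unknown offset for each group of synchronized senders. Angle Of Arrival (AOA) gives *bearings*. Used alone, the three types lead to trilateration, multilateration and triangulation.

To formalize the fused problem, let $x\in\mathbb R^n$ be the receiver position, $b\in\mathbb R^k$ the offsets and $s_1,\dots,s_m\in\mathbb R^n$ the senders. Measurement $j$ has the residual

$$
r_j(x,b)=\begin{cases}
\|x-s_j\|^2-d_j^2 & \text{for a range},\\
\|x-s_j\|^2-(d_j-b_\ell)^2 & \text{for a pseudorange in group }\ell,\\
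a_j^T(x-s_j) & \text{for a bearing},
\end{cases}\tag{1}
$$

where $d_j$ is the measured value and $a_j$ is orthogonal to the measured direction. Given a weight matrix $W\succ0$, we consider

$$
\underset{x,\,b}{\text{minimize}}\quad h(x,b)=\tfrac14\,r(x,b)^TW\,r(x,b).\tag{2}
$$

With ranges only, (2) is a Generalized Trust Region Subproblem (GTRS) [3], [4]. Larsson et al. [1] proved that its global minimizers correspond to the largest real eigenvalue of a matrix of order $2n+1$, in analogy with the trust-region result of [5]. They left open the fusion of trilateration, multilateration and triangulation.

Multilateration with one offset is also a GTRS [6], and the variant with a reference sensor is analyzed in [3], [7]. An eigenvalue approach to multilateration was started in [2]. The general GTRS solver in [8] uses a single eigenpair, but it first needs a shift that makes a matrix pencil positive definite.

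Constrained least-squares formulations for the various measurement types are given in [9]. Once ranges and pseudoranges are mixed, however, lifting (2) produces $k+1$ quadratic constraints, and the GTRS theory no longer applies. For a related TDOA/RSS problem with two constraints, semidefinite relaxation was recently shown to be exact for sufficiently small noise [10]. The method in [11] treats two quadratic constraints, one of them convex. It solves almost all instances, using an eigenvalue problem whose order is quadratic in the dimension.

We make three contributions.

1. In Sections III-A to III-C, we extend the eigenvalue formulation of [1] to the fused problem with at least one range. The order is $N=3^k(2n+1)$, and no assumption is made on the noise or the geometry (Theorems III.1 and III.3). With one offset, $N=15$ in 2D and $N=21$ in 3D.
2. In Section III-D, we generalize the rule of the largest eigenvalue to quadratic forms of any signature. For multilateration, it selects the third rightmost eigenvalue and needs no shift (Theorem III.6). That section also covers several offsets without ranges.
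3. In Section IV, we prove that the orders $N$ and $2n+3$ cannot be reduced (Theorem IV.1). This includes the order $2n+1$ in [1] for $n\ge2$.

All results are in exact arithmetic.

## II. The Fused Cost Function

We first bring $h$ to a normal form. We assume that every group is nonempty and that not all measurements are bearings, since bearings alone give a linear least-squares problem.

Let $u_0\in\{0,1\}^m$ indicate the ranges and pseudoranges, let $u_\ell$ indicate group $\ell$, and put $U=(u_1,\dots,u_k)$. With $b^2=(b_1^2,\dots,b_k^2)^T$,

$$
r=(x^Tx)\,u_0-Ub^2+L(x,b),
$$

where $L$ is affine. Scale $W$ so that $u_0^TWu_0=1$, and set $\Pi=W-Wu_0u_0^TW$. By the Cauchy–Schwarz inequality, $\Pi\succeq0$ and its kernel is spanned by $u_0$. Hence

$$
4h=(u_0^TWr)^2+(L-Ub^2)^T\,\Pi\,(L-Ub^2).\tag{3}
$$

Completing the square gives $u_0^TWr=\|x-t\|^2-p(b)+\text{const}$, with $p(0)=0$. The last term in (3) is quadratic in $x$, and its Hessian in $x$ is constant. As in [1], we substitute $x=Qy+t$, where the orthogonal matrix $Q$ diagonalizes this Hessian. The cost becomes

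$$
f(y,b)=\tfrac14\big(y^Ty-p(b)\big)^2-\tfrac12y^TDy+g(b)^Ty+q(b).\tag{4}
$$

Here $D$ is diagonal with $D_{11}\ge\dots\ge D_{nn}$. The polynomials $p,g_1,\dots,g_n$ have degree at most two, and $q$ has degree at most four. The quadratic part of $p$ and the quartic part of $q$ are

$$
\kappa^Tb^2\quad\text{and}\quad\tfrac14(b^2)^TS\,b^2,\qquad \kappa=U^TWu_0,\quad S=U^T\Pi U.\tag{5}
$$

If at least one range is measured, then $u_0,\dots,u_k$ are linearly independent, and so $S\succ0$.

We call $\lambda=y^Ty-p(b)$ the *multiplier* of the point $(y,b)$. As a function of $(x,b)$, it is determined by the terms of $h$ of degree three and four.

## III. Eigenvalue Formulation

Until Section III-D, we assume only that $f$ has the form (4)–(5) with $S\succ0$. Write $\partial_\ell=\partial/\partial b_\ell$. The stationary points and their multipliers are the solutions of

$$
(\lambda-D_{ii})\,y_i+g_i(b)=0,\qquad i=1,\dots,n,\tag{6}
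$$

$$
\lambda+p(b)-y^Ty=0,\tag{7}
$$

$$
\partial_\ell q-\tfrac\lambda2\,\partial_\ell p+y^T\partial_\ell g=0,\qquad \ell=1,\dots,k.\tag{8}
$$

With $^+$ denoting the pseudoinverse, define

$$
y_\lambda(b)=-(\lambda I-D)^+g(b),\qquad
\Phi_\lambda(b)=q-\tfrac\lambda2p-\tfrac{\lambda^2}4+\tfrac12g^Ty_\lambda .
$$

Inserting $y=y_\lambda(b)$ in the left sides of (7) and (8) gives

$$
F_0=\lambda+p-y_\lambda^Ty_\lambda,\qquad F_\ell=\partial_\ell\Phi_\lambda .
$$

We homogenize these polynomials in $b$ with a variable $b_0$, to degrees $4,3,\dots,3$, and eliminate $b$ with a resultant.

We use the following standard facts [12, Ch. 3], [13]. Let $G_0,\dots,G_s$ be forms in $s+1$ variables, with degrees $e_0,\dots,e_s$ and $e=\prod_i e_i$.

- **(R1)** $\operatorname{Res}(G_0,\dots,G_s)$ is an integer polynomial in the coefficients, homogeneous of degree $e/e_i$ in those of $G_i$. It vanishes exactly when the forms have a common complex projective zero.
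- **(R2)** It is unchanged when a multiple of $G_j$ of degree $e_i$ is added to $G_i$, for $j\ne i$. A linear substitution $T$ of the variables multiplies it by $(\det T)^e$.
- **(R3)** If the last variable $v$ occurs only in $G_s$, and $v^{e_s}$ has coefficient $\epsilon$ there, the resultant equals $\epsilon^{e/e_s}\operatorname{Res}(G_0,\dots,G_{s-1})^{e_s}$.
- **(R4)** If the resultant is nonzero, the multiples of the $G_i$ span all forms of degree $1+\sum_i(e_i-1)$.

For $\lambda$ outside the spectrum of $D$, set

$$
\chi(\lambda)=\det(\lambda I-D)^{2\cdot3^k}\operatorname{Res}(F_0,\dots,F_k).\tag{9}
$$

Elimination can produce the zero polynomial when a system has infinitely many solutions, as it does for collinear senders in 3D. The next result shows that this never happens to $\chi$.

**Theorem III.1.** *The function $\chi$ is a polynomial of degree exactly $N=3^k(2n+1)$. The multiplier of every real or complex stationary point of $f$ is a root of $\chi$.*

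*Proof.* Substitute $y_i=v_i^2$ in (7), (8) and (6), and homogenize to degrees $4$, $3$ and $2$, respectively. This gives $1+k+n$ forms in $(b_0,b,v)$, whose resultant $R(\lambda)$ is a polynomial in $\lambda$.

Suppose that $\lambda I-D$ is nonsingular. Adding multiples of the $n$ quadratic forms turns the first $k+1$ forms into $F_0,\dots,F_k$. Each $v_i$ then occurs only in its own quadratic form, as $(\lambda-D_{ii})v_i^2$. By (R2) and $n$ applications of (R3),

$$
R(\lambda)=\prod_{i=1}^n(\lambda-D_{ii})^{4\cdot3^k\cdot2^{n-1}}\operatorname{Res}(F_0,\dots,F_k)^{2^n}=\chi(\lambda)^{2^n}.
$$

The rational function $\chi$ therefore has no poles. It is a polynomial, and $R=\chi^{2^n}$ holds for all $\lambda$. A stationary point gives a common zero of the forms with $b_0=1$, so its multiplier is a root of $\chi$.

To find the degree, replace $b$ by $\sqrt\lambda\,b$, divide $F_0$ by $\lambda$, and divide $F_1,\dots,F_k$ by $\lambda^{3/2}$. By (R1) and (R2), this multiplies the resultant in (9) by

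$$
\lambda^{2k3^k}\cdot\lambda^{-3^k}\cdot\lambda^{-2k3^k}=\lambda^{-3^k}.
$$

As $\lambda\to+\infty$, the coefficients of $y_\lambda(\sqrt\lambda\,b)$ stay bounded. By (5), the scaled forms converge to

$$
\bar F_0=b_0^2\,(b_0^2+\kappa^Tb^2),\qquad \bar F_\ell=b_\ell\,(Sb^2-b_0^2\kappa)_\ell .\tag{10}
$$

At a common zero of (10), either $b_0=0$ or $b_0^2=-\kappa^Tb^2$. Thus $b_\ell(Hb^2)_\ell=0$ for all $\ell$, where $H=S$ or $H=S+\kappa\kappa^T$. Every term of the Hermitian form $(b^2)^*Hb^2$, written as a sum over $\ell$, then vanishes. Since $H\succ0$, we get $b=0$, and then $b_0=0$.

The resultant of (10) is consequently nonzero. Hence $\chi(\lambda)/\lambda^{2n3^k+3^k}$ has a finite nonzero limit. ∎

Let $M$ be the $N\times N$ companion matrix of $\chi$. The rotation $Q$ cancels in (9), so the entries of $M$ are rational functions of the data. For $k=0$, we have $\chi=\det(\lambda I-D)^2(\lambda-y_\lambda^Ty_\lambda)$, the characteristic polynomial of the matrix in [1].

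### A. Finding All Stationary Points

We now go from eigenvalues back to points, starting with the nondegenerate case.

**Proposition III.2.** *Let $\lambda$ be real and $\lambda I-D$ nonsingular. The real stationary points with multiplier $\lambda$ are $(y_\lambda(b),b)$, where $b$ is a real solution of $F_0=\dots=F_k=0$. These polynomials are not all identically zero. If $\lambda$ is a simple eigenvalue of $M$, there is exactly one such point.*

*Proof.* The first claim restates (6)–(8).

Let $\hat g$ be the quadratic part of $g$, and take $b_0=0$ and a real $b\ne0$. There $F_0=-\|(\lambda I-D)^{-1}\hat g(b)\|^2$. If this vanishes, then $\hat g(b)=0$, and $\sum_{\ell\ge1} b_\ell F_\ell=(b^2)^TSb^2>0$. So the forms have no real common zero at infinity. For $k\ge1$, this proves the second claim, which is only meant for that case.

If $\lambda$ is a simple root of $\chi$, the forms have a common projective zero $\zeta$. By the chain rule, the gradient of the resultant with respect to the coefficients of some $F_i$ is nonzero. The resultant stays zero when any form vanishing at $\zeta$ is added to $F_i$. This gradient is therefore a nonzero multiple of the vector of monomials of degree $\deg F_i$ evaluated at $\zeta$. It determines $\zeta$, so $\zeta$ is unique. By conjugation $\zeta$ is real, and so it is not at infinity. ∎

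For a simple eigenvalue, the proof also gives $b$ explicitly, as ratios of entries of that gradient.

To include the degenerate case, let $\lambda$ be any real number and put $E=\ker(\lambda I-D)$. Let $g_E$ be the orthogonal projection of $g$ on $E$, and let $\Sigma_\lambda(b)$ be the set of real $y$ solving (6) and (7). This set is empty unless $g_E(b)=0$, in which case

$$
\Sigma_\lambda(b)=\{\,y_\lambda(b)+y_h:\ y_h\in E,\ y_h^Ty_h=F_0(b)\,\}.\tag{11}
$$

It is thus empty, a point or a sphere. Expanding (4) gives the identity

$$
f=\tfrac14(y^Ty-p-\lambda)^2+\tfrac12y^T(\lambda I-D)y+g^Ty+q-\tfrac\lambda2p-\tfrac{\lambda^2}4,
$$

from which

$$
f(y,b)=\Phi_\lambda(b)\qquad\text{for all }y\in\Sigma_\lambda(b).\tag{12}
$$

### B. Finding the Global Minimizer

We need a known optimality condition. Let $J$ be diagonal with entries $\pm1$, let $B$ be symmetric, and let

$$
\varphi(z)=\tfrac14(z^TJz)^2-\tfrac12z^TBz+c^Tz.\tag{13}
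$$

Then $z$ is a global minimizer of $\varphi$ if and only if

$$
(\mu J-B)z=-c\quad\text{and}\quad\mu J-B\succeq0,\qquad\text{where }\mu=z^TJz.\tag{14}
$$

This is Moré's theorem [4, Theorem 3.2], applied to minimizing $\frac14\mu^2-\frac12z^TBz+c^Tz$ subject to $z^TJz=\mu$. The case $J=I$ is [1, Proposition III.3].

**Theorem III.3.** *The cost $f$ attains its minimum, and the multiplier of every global minimizer is a real eigenvalue $\lambda\ge D_{11}$ of $M$. Consider the pairs $(\lambda,b)$ in which $\lambda$ is such an eigenvalue and $\Sigma_\lambda(b)\neq\emptyset$. The global minimizers are exactly the points $(y,b)$ with $y\in\Sigma_\lambda(b)$, over those pairs that minimize $\Phi_\lambda(b)$.*

*Proof.* The quartic part of $f$ is $\frac14(y^Ty-\kappa^Tb^2)^2+\frac14(b^2)^TSb^2$, which is positive away from the origin. So $f$ is coercive and attains its minimum.

A global minimizer $(y,b)$ is stationary, so its multiplier is an eigenvalue by Theorem III.1. Moreover, $y$ minimizes $f(\cdot,b)$. Up to a constant, this function has the form (13) with $J=I$ and $B=D+p(b)I$. Then (14) gives $\lambda\ge D_{11}$. The last claim follows from (12). ∎

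By Proposition III.2, a simple eigenvalue above $D_{11}$ contributes one candidate. Any other eigenvalue leaves a polynomial problem in the $k$ offsets alone. With one offset, that problem can be solved in closed form.

**Proposition III.4.** *Let $k=1$. Only finitely many global minimizers have a multiplier above $D_{11}$. Those with multiplier $\lambda=D_{11}$, if there are any, form a union of sets $\Sigma_\lambda(b)\times\{b\}$, where $b$ ranges over*

1. *at most two zeros of $g_E$, if $g_E\not\equiv0$;*
2. *at most three roots of $F_1$, if $g_E\equiv0$ and $F_1\not\equiv0$;*
3. *the whole set $\{b:F_0(b)\ge0\}$, which is compact, if $g_E\equiv0$ and $F_1\equiv0$.*

*Proof.* There are finitely many eigenvalues. For each one above $D_{11}$, Proposition III.2 shows that $b$ is a root of a nonzero polynomial and that $b$ determines $y$.

Now let $\lambda=D_{11}$. By (12), either all points of $\Sigma_\lambda(b)$ are optimal or none is. Case 1 follows because $g_E(b)=0$ is necessary and $g_E$ has degree at most two. If $g_E\equiv0$, then (8) reduces to $F_1(b)=0$ on $\Sigma_\lambda(b)$, which gives case 2. If also $F_1\equiv0$, then $\Phi_\lambda$ is constant, so all nonempty sets (11) have the same cost. Compactness follows from coercivity. ∎

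Case 3 has no counterpart in trilateration. It occurs, for example, with one positive range and one pseudorange from different senders in the plane, where the optimal offset varies along a circle of positions.

Comparing the costs of several eigenvalues cannot be avoided, because the optimal one has no fixed position in the spectrum of $M$. Take $k=1$, $D=-I$, $g=0$ and $p=\varepsilon\tilde p$. Let $q$ be a positive quartic with three distinct real stationary points and a unique minimizer. This $f$ is a positive definite quadratic form in $(1,y,b,y^Ty,b^2)$, so it arises from some $W\succ0$ whenever the residuals span these polynomials.

At $\varepsilon=0$, $\chi$ is proportional to $\lambda^3(\lambda+1)^{6n}$. For small $\varepsilon>0$, there are three stationary points $(0,b^{(i)})$, one of which is the global minimizer. Their multipliers $-\varepsilon\tilde p(b^{(i)})$, when distinct, are the three largest real eigenvalues. The quadratic $\tilde p$ can put them in any order.

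### C. Alternative Eigendecomposition

The resultant need not be computed. A larger pencil can be written down directly from the coefficients of (4). Form the following equations:

- (6) multiplied by $y_i$ and by each monomial in $b$ of degree at most $2k$;
- (6) multiplied by each monomial of degree at most $2k+2$;
- (7) multiplied by each monomial of degree at most $2k$;
- (8) multiplied by each monomial of degree at most $2k+1$.

They are affine in $\lambda$ and linear in the vector $\xi$ of monomials

$$
y_i^2b^a\ \ (|a|\le2k),\qquad y_ib^a\ \ (|a|\le2k+2),\qquad b^a\ \ (|a|\le2k+4).
$$

Keep all equations of the first two kinds. From the last two kinds, keep a subset for which the corresponding multiples of (10) are a basis of the forms of degree $2k+4$. Such a subset exists by (R4), and for $k\le1$ it contains all the equations. The result is a square system $(\lambda P_1-P_0)\xi=0$, whose order is linear in $n$ for fixed $k$.

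**Proposition III.5.** *The pencil $\lambda P_1-P_0$ is regular, and every stationary point gives an eigenpair $(\lambda,\xi)$. For $k=1$, its order is $8n+7$ and*

$$
\det(\lambda P_1-P_0)=\pm\det(\lambda I-D)^2\,\chi(\lambda).
$$

*Proof.* A stationary point satisfies all the equations, and $\xi\ne0$ because it contains the monomial $1$.

The rows of the first two kinds and the columns containing $y$ form a triangular block with diagonal entries $\lambda-D_{ii}$. Eliminating this block substitutes $y_\lambda(b)$ for $y$. The Schur complement is thus the coefficient matrix of the chosen multiples of $F_0,\dots,F_k$.

The scaling used in the proof of Theorem III.1 only rescales the rows and columns of this matrix. The scaled matrix converges to a nonsingular one, which proves regularity.

For $k=1$, the triangular block has order $8n$ and determinant $\det(\lambda I-D)^8$. The Schur complement is the $7\times7$ Sylvester matrix of $F_0$ and $F_1$. Comparing with (9) gives the formula. ∎

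For $k=0$, the pencil is the eigenvalue problem in [1]. For $k=1$, its extra finite eigenvalues are at most $D_{11}$, so they add no candidates above $D_{11}$.

### D. Multilateration

We now remove the assumption that a range is measured. First let $k=1$, with bearings still allowed. Put $z=(x,b)$ and $J=\operatorname{diag}(1,\dots,1,-1)$. Then $r=(z^TJz)u_0+L(z)$. By (3), a translation of $z$ brings $h$ to the form (13), up to a constant.

For a general $J$ of order $\nu$, define

$$
M_J=\begin{pmatrix}JB&I&0\\ O&JB&-Jc\\ -c^T&0^T&0\end{pmatrix}.
$$

For $J=I$, this is the matrix $M_A$ of [1]. With $z(\lambda)=-(\lambda J-B)^{-1}c$, a Schur complement gives

$$
\det(\lambda I-M_J)=\det(\lambda J-B)^2\,\big(\lambda-z(\lambda)^TJz(\lambda)\big).\tag{15}
$$

Eigenvalue formulations of this problem are known [2], [8]. What we add is that the signature of $J$ fixes the position of the optimal eigenvalue.

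**Theorem III.6.** *Let $\varphi$ in (13) be bounded below, and let $J$ have $\eta$ negative entries. List the eigenvalues of $M_J$, with multiplicity, by decreasing real part. Let $\lambda_*$ be the real part of eigenvalue number $2\eta+1$. Then $\lambda_*$ is itself an eigenvalue, and the global minimizers of $\varphi$ are exactly the real solutions of*

$$
(\lambda_*J-B)z=-c,\qquad z^TJz=\lambda_*.\tag{16}
$$

*Proof.* Let $z$ and $\mu$ satisfy (14), and suppose first that $P=\mu J-B\succ0$. Choose a real $T$ such that

$$
T^TJT=\operatorname{diag}(\sigma_j),\qquad T^TPT=\operatorname{diag}(\sigma_j\delta_j),
$$

with $\sigma_j=\pm1$ and $\sigma_j\delta_j>0$. By Sylvester's law of inertia, exactly $\eta$ of the $\delta_j$ are negative.

Write $z=T\theta$ and $\lambda=\mu+s$. Then $\mu=\sum_j\sigma_j\theta_j^2$, and $T^{-1}z(\lambda)$ has entries $\delta_j\theta_j/(s+\delta_j)$. So (15) equals $s\,\psi_1(s)$, where

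$$
\psi_\tau(s)=\prod_{j=1}^\nu(s+\delta_j)^2\left[1+\tau\sum_{j=1}^\nu\sigma_j\theta_j^2\,\frac{s+2\delta_j}{(s+\delta_j)^2}\right].
$$

For $0\le\tau\le1$, this is a monic polynomial of degree $2\nu$. At $s=i\omega$ with $\omega$ real, the bracket has real part

$$
1+\tau\sum_{j=1}^\nu\frac{2\sigma_j\delta_j^3\theta_j^2}{(\delta_j^2+\omega^2)^2}\ge1.
$$

No root meets the imaginary axis as $\tau$ varies. Hence $\psi_1$ has as many roots in the right half-plane as $\psi_0$, namely $2\eta$. So $\mu$ is eigenvalue number $2\eta+1$.

If $P$ is singular, replace $(B,c)$ by $(B-\varepsilon I,\,c-\varepsilon z)$. The same $z$ and $\mu$ then satisfy (14) with a positive definite matrix. Letting $\varepsilon\downarrow0$ and using the continuity of eigenvalues shows again that $\mu=\lambda_*$ and that it is an eigenvalue. Thus every global minimizer solves (16).

For the converse, $\varphi+\frac\varepsilon2\|z\|^2$ is coercive for $\varepsilon>0$ and has a minimizer. By the above, its value $\lambda_*(\varepsilon)$ is an eigenvalue of the perturbed matrix, and $\lambda_*(\varepsilon)J-B+\varepsilon I\succeq0$. In the limit, $\lambda_*$ is an eigenvalue of $M_J$ and $\lambda_*J-B\succeq0$. Every solution of (16) therefore satisfies (14). ∎

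For $\eta=0$, we recover the rightmost eigenvalue of [1]. For multilateration, $\eta=1$ and $M_J$ has order $2n+3$, so the optimal eigenvalue is the third rightmost. Degenerate cases are included: the solution set is the intersection of an affine space with a quadric, and it is empty exactly when the infimum is not attained.

It remains to treat $k\ge2$ without ranges, where $S$ is singular. Following Canny's perturbation idea [14], add $\frac\tau4\sum_\ell b_\ell^4$ to $f$. This replaces $S$ by $S+\tau I$, so Theorem III.1 applies for every $\tau>0$. By (9), the resulting $\chi_\tau$ is also polynomial in $\tau$. Write $\chi_\tau=\tau^e(\chi_*+O(\tau))$, where $\chi_*$ is a nonzero polynomial of degree at most $N$.

**Proposition III.7.** *If $f$ attains its minimum, then some global minimizer has a multiplier $\lambda\ge D_{11}$ that is a root of $\chi_*$.*

*Proof.* Let $(y^*,b^*)$ minimize $f$, and let $(y^\tau,b^\tau)$ minimize the perturbed cost. Comparing costs gives $\sum_\ell(b_\ell^\tau)^4\le\sum_\ell(b_\ell^*)^4$ and $f(y^\tau,b^\tau)\to\min f$ as $\tau\downarrow0$. So $b^\tau$ is bounded, and by (4), $y^\tau$ is bounded too. Any cluster point is a global minimizer. The multipliers satisfy $\lambda^\tau\ge D_{11}$ and $\tau^{-e}\chi_\tau(\lambda^\tau)=0$, and both relations pass to the limit. ∎

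### E. The Proposed Algorithm

With at most one offset, these results give a complete solver.

**Algorithm 1: Fused localization with at most one offset**

*Input:* measurements (1) and weights $W\succ0$. *Output:* a global minimizer of (2), if one exists.

1. If there are no pseudoranges, or no ranges, translate $h$ to the form (13). Find $\lambda_*$, solve (16), undo the translation and stop.
2. Otherwise, compute (4) and the pencil of order $8n+7$.
3. Collect $D_{11}$ and all real eigenvalues above it.
4. For each collected $\lambda$, list the real roots $b$ of the nonzero polynomials among $F_0$, $F_1$ and the entries of $g_E$.
5. Among the listed pairs with $\Sigma_\lambda(b)\ne\emptyset$, choose one that minimizes $\Phi_\lambda(b)$.
6. Return $b$ and $x=Qy+t$ for any $y\in\Sigma_\lambda(b)$.

Step 1 is correct by Theorem III.6. By (12), every pair compared in step 5 represents real points of cost $\Phi_\lambda(b)$. By Theorem III.3 and Propositions III.2 and III.4, one of these pairs is optimal. In case 3 of Proposition III.4, a boundary point of $\{F_0\ge0\}$ supplies it.

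Squaring the pseudoranges admits solutions with $d_j-b_\ell<0$. These can be excluded by confining $b$ to a box. Fixing the offsets that lie at their bounds turns their pseudoranges into ranges, and a constrained minimizer is stationary in the remaining variables. So, when a range is present, Theorem III.1 applies to each face of the box.

## IV. Minimality of the Eigenvalue Problem

We now show that the order $N$ is necessary, even for uncorrelated noise. Galois groups have been used for lower bounds of this kind in geometric optimization [15] and computer vision [16]. The strategy of finding a transposition in a doubly transitive group is classical [17].

Let $W=\operatorname{diag}(w)$, so that $h=\frac14\sum_jw_jr_j^2$, and let $\mathcal V$ be the span of the $r_j^2$. Call the measurements *rich* if they include a range and $\mathcal V$ contains

- $\|x\|^4$ and all polynomials of degree at most two in $x$;
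- for each $\ell$, $(\|x\|^2-b_\ell^2)^2$ and all polynomials of degree at most two in $(x,b_\ell)$.

Sufficiently many generic ranges and pseudoranges are rich. Indeed, their squared residuals span the same space as all possible squared residuals. This space contains every translate, and hence every partial derivative, of $(z^TJz)^2$, both for $z=x$, $J=I$ and for $z=(x,b_\ell)$, $J=\operatorname{diag}(I,-1)$. The second derivatives are $8J_{ii}J_{jj}z_iz_j+4J_{ij}z^TJz$. Summing the diagonal ones with signs $J_{ii}$ gives a nonzero multiple of $z^TJz$, so they span all quadratic forms. Higher derivatives give the lower degrees.

Let $K_0$ be the field generated over $\mathbb Q$ by the measurement data. Almost every weight vector has algebraically independent entries over $K_0$.

**Theorem IV.1.** *Let the measurements be rich and $N=3^k(2n+1)\ge5$. Let the positive weights be algebraically independent over $K_0$, and put $K=K_0(w)$. Then $\chi$ has the symmetric group $\mathfrak S_N$ as its Galois group over $K$, and every stationary point satisfies $K(x_1)=K(\lambda)$.*

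*Consequently, the optimal position cannot be obtained from the data by finitely many arithmetic operations, radicals and eigenvalue problems of order less than $N$.*

*Proof.* **Step 1: a special cost.** We construct a real element of $\mathcal V$ with $N$ nondegenerate complex stationary points that have distinct positions $x$, and of which exactly two are nonreal. Write $\alpha=x^Tx$.

For distinct nonzero $D_{ii}$, the function $\frac14\alpha^2-\frac12x^TDx$ has the nondegenerate stationary points $0$ and $\pm\sqrt{D_{ii}}\,e_i$, where $e_i$ is the $i$th unit vector. If $k=0$, take exactly one $D_{ii}$ negative.

If $k\ge1$, take $D_{11}>\dots>D_{nn}>0$, and for $j=0,\dots,k$ consider

$$
\phi_j=\tfrac14\alpha^2-\tfrac12x^TDx+\gamma\mathbf 1^Tx+\sum_{\ell=1}^j\varepsilon_\ell\Big(\tfrac14(\alpha-b_\ell^2)^2+c_\ell b_\ell\Big),
$$

with $\gamma,\varepsilon_\ell,c_\ell$ nonzero. Its stationary points solve

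$$
(\Lambda I-D)x=-\gamma\mathbf 1,\qquad b_\ell^3-\alpha b_\ell+c_\ell=0,\qquad\text{where }\Lambda=\alpha+\sum_{\ell\le j}\varepsilon_\ell(\alpha-b_\ell^2).\tag{17}
$$

In particular, $x$ and $\Lambda$ determine each other, and $\alpha=\gamma^2\sum_i(\Lambda-D_{ii})^{-2}$.

For $j<k$ we maintain the following properties. The function $\phi_j$ has $3^j(2n+1)$ real nondegenerate stationary points with distinct positions. At each of them, every $b_\ell$ is a simple root of its cubic. The smallest $\alpha$ among them occurs only where $\Lambda<D_{nn}$.

These properties hold for $j=0$ and small $\gamma$. Since $\alpha$ is strictly increasing in $\Lambda<D_{nn}$, they imply that the smallest $\alpha$ occurs at exactly one of the points.

Now pass from $j-1$ to $j$. The new cubic has three distinct real roots if $27c_j^2<4\alpha^3$. It has one real and two nonreal roots if the inequality is reversed. For $j<k$, choose $c_j$ so that the first case holds at every point. For $j=k$, choose it so that the second case holds at the point with the smallest $\alpha$, and the first case at all others.

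At $\varepsilon_j=0$, the Jacobian of (17) is block triangular and nonsingular. So for small $\varepsilon_j>0$, each point splits into three nondegenerate stationary points, which are real or nonreal like the roots of its cubic.

Points with different parents have different positions by continuity. Suppose that two points with the same parent have the same position. They then share $\alpha$ and $\Lambda$. They also share $b_1,\dots,b_{j-1}$, which are roots of the same cubics near the same simple roots. By (17), they share $b_j^2$, so their values of $b_j$ are opposite. Adding the two cubic equations gives $c_j=0$, a contradiction.

The remaining properties persist by continuity, and $\phi_k$ is the required cost.

**Step 2: pairs of stationary points.** Any two algebraically independent weight vectors are related by an automorphism of $\mathbb C$ over $K_0$. It carries along $\chi$, the stationary points and the conclusions of Theorem III.1. We may therefore drop positivity and choose a real, algebraically independent $w$ for which $h$ is close to the cost of Step 1. Then $h$ has stationary points $z^{(1)},\dots,z^{(N)}$ with distinct positions. Two are complex conjugates, and the rest are real.

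Consider the complex variety

$$
Y=\{(z,z',w):\ x\ne x',\ \nabla h_w(z)=\nabla h_w(z')=0\},
$$

where $z=(x,b)$ and $w\in\mathbb C^m$ now varies. If $x_i\ne x_i'$, then combinations of linear functions and the products $x_iz_j$ attain any prescribed pair of gradients at $z$ and $z'$. All of these lie in $\mathcal V$. So the $2(n+k)$ linear conditions on $w$ are independent, and $Y$ is a vector bundle over an irreducible base. It is irreducible, defined over $K_0$, and of dimension $m$.

Every point of $Y$ with our weights has transcendence degree $m$ over $K_0$, and so is a generic point of $Y$. This has two consequences:

- **(a)** Any two such points are related by a field isomorphism fixing $K$.
- **(b)** At every such point, $x_1\ne x_1'$ and the two multipliers differ.

For (b), it suffices that neither equality holds on all of $Y$. This is clear for $x_1$. For the multipliers, take positive weights and two points with different positions and different multipliers. Then add an element of $\mathcal V$ of degree at most two that makes both points stationary. This does not change the multipliers.

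**Step 3: the Galois group.** By (b), the multipliers of $z^{(1)},\dots,z^{(N)}$ are distinct, so they are all the roots of $\chi$. By (a), the Galois group is doubly transitive. Complex conjugation fixes $K$ and acts as a transposition. The group therefore contains all transpositions and equals $\mathfrak S_N$.

Any stationary point has the multiplier of some $z^{(i)}$, and by (b) it also has the position of $z^{(i)}$. These positions have distinct first coordinates. So an automorphism over $K$ fixes $x_1$ exactly when it fixes $\lambda$, which gives $K(x_1)=K(\lambda)$.

**Step 4: smaller problems.** Solving an eigenvalue problem of order less than $N$, or extracting a radical, stays within a Galois extension of the current field. The group $\Gamma$ of this extension is solvable or has order at most $(N-1)!$.

Suppose that the Galois group $G$ of $\chi$ over the current field contains the alternating group $\mathfrak A_N$. Over the extended field it becomes a normal subgroup $G'$ of $G$, and $G/G'$ is a quotient of $\Gamma$. Since $N\ge5$, either $G'\supseteq\mathfrak A_N$ or $G'$ is trivial. The latter is impossible, because $G$ is not solvable and $|G|\ge N!/2>(N-1)!$.

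So $\chi$ stays irreducible after every step. Neither $\lambda$ nor $x_1$ ever enters the field. ∎

The same proof shows that $2n+3$ is minimal for multilateration with sufficiently many generic pseudoranges. Let $z$ play the role of $x$, and replace $\chi$ by (15). Every stationary point gives a root $z^TJz$ of (15), directly or through the perturbation $(B-\varepsilon I,c-\varepsilon z)$. In Step 1, use $\frac14(z^TJz)^2-\frac12z^TJDz$, with distinct nonzero $D_{ii}$ and exactly one $J_{ii}D_{ii}$ negative.

## V. Conclusion

Ranges, bearings and pseudoranges can be fused in one eigenvalue problem, which answers the question raised in [1]. Each clock offset triples its order, and this growth is unavoidable. For trilateration and for multilateration with one offset, a signature determines the optimal eigenvalue. In the mixed case, the optimum is found among the real eigenvalues at or above $D_{11}$.

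Some questions remain. With two or more offsets, we reduce degenerate cases to a problem in the offsets but do not solve that problem in closed form. With several offsets and no ranges, we have not determined the minimal order. We also report no numerical experiments, and the floating-point behavior of Algorithm 1 has yet to be studied.

## References

[1] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Single-source localization as an eigenvalue problem," *IEEE Trans. Signal Process.*, vol. 73, 2025. arXiv:2502.18135.

[2] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Optimal trilateration is an eigenvalue problem," in *Proc. IEEE ICASSP*, 2019, pp. 5586–5590.

[3] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, pp. 1770–1778, 2008.

[4] J. J. Moré, "Generalizations of the trust region problem," *Optim. Methods Softw.*, vol. 2, pp. 189–209, 1993.

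[5] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, "Solving the trust-region subproblem by a generalized eigenvalue problem," *SIAM J. Optim.*, vol. 27, pp. 269–291, 2017.

[6] A. Beck and D. Pan, "On the solution of the GPS localization and circle fitting problems," *SIAM J. Optim.*, vol. 22, pp. 108–134, 2012.

[7] J. Wu, B. Mu, X. Yi, J. Wei, and K. H. Johansson, "Localizability with range-difference measurements," arXiv:2102.10974, 2021.

[8] S. Adachi and Y. Nakatsukasa, "Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint," *Math. Program.*, vol. 173, pp. 79–116, 2019.

[9] K. W. Cheung, H. C. So, W.-K. Ma, and Y. T. Chan, "A constrained least squares approach to mobile positioning: Algorithms and optimality," *EURASIP J. Appl. Signal Process.*, art. 20858, 2006.

[10] P. Moshashaei, S. A. Sadrzadeh, R. Amiri, and M. M. Mojahedian, "Joint TDoA/RSS localization with multiple RISs under gain uncertainty," arXiv:2612.08820, 2026.

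[11] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, "Solving generalized CDT problems via two-parameter eigenvalues," *SIAM J. Optim.*, vol. 26, pp. 1669–1694, 2016.

[12] D. A. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. Springer, 2005.

[13] J.-P. Jouanolou, "Le formalisme du résultant," *Adv. Math.*, vol. 90, pp. 117–263, 1991.

[14] J. Canny, "Generalised characteristic polynomials," *J. Symbolic Comput.*, vol. 9, pp. 241–250, 1990.

[15] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, pp. 177–191, 1988.

[16] D. Nistér, R. Hartley, and H. Stewénius, "Using Galois theory to prove structure from motion algorithms are optimal," in *Proc. IEEE CVPR*, 2007.

[17] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, pp. 685–724, 1979.
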